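\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dfc}{\operatorname{def}}

\title{A fixed-parameter $(3+\varepsilon)$-approximation\\ for $k$-{\sc Sink Location} on undirected networks\\ in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A dynamic network is a graph whose edges have capacities and transit times, and whose sources hold supplies. The $k$-{\sc Sink Location} problem asks for $k$ sinks, placed at vertices or along edges, to which all the supply can be sent as early as possible. For undirected networks, Belmonte, Higashikawa, Katoh and Okamoto gave an FPTAS for every fixed $k$, and asked whether $k$ can be removed from the exponent of its running time. We determine what this costs, for undirected networks with divisible flow in continuous time. We give a deterministic $(3+\varepsilon)$-approximation that runs in time $2^{2^{O(k^3/\varepsilon^3)}}\cdot L^{O(1)}$ on inputs of size $L$, and show that no algorithm that is fixed-parameter tractable in $k$ achieves a constant ratio below $3$, unless $FPT=W[2]$. In the same model, we also strengthen the guarantee of the FPTAS: for every fixed $k$, one can find in time polynomial in $L$ and $1/\varepsilon$ a set of at most $k$ sinks that receives a $1-\varepsilon$ fraction of the supply of every source within the optimal time itself.
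\end{abstract}

\section{Introduction}

Network flows over time describe movement that is slowed down both by distance and by congestion, which makes them a standard model for evacuation. Once the shelters are fixed, a quickest evacuation can be computed in polynomial time, by a theorem of Hoppe and Tardos~\cite{HT00}. This paper is concerned with choosing the shelters. In the $k$-{\sc Sink Location} problem, we may open $k$ sinks at vertices or along edges, and we want the last unit of supply to reach a sink as early as possible. Belmonte, Higashikawa, Katoh and Okamoto~\cite{BHKO15} showed that, on undirected networks with $n$ vertices and $m$ edges, a $(1+\varepsilon)$-approximation can be found with $O((n+m/\varepsilon)^k)$ calls to the algorithm of Hoppe and Tardos. They asked whether the same ratio can be reached in time $h(k)\cdot\mathrm{poly}(n,1/\varepsilon)$ for some function $h$. Their own reduction from {\sc Hitting Set}, applied with long edges, already makes any ratio below $2$ unlikely in such time. The question is therefore which ratio is the best possible once $k$ is kept out of the exponent. We show that the threshold is $3$, unless $FPT=W[2]$.

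{\em Related work.} Exact polynomial-time algorithms are known for versions of the problem on paths~\cite{HGK15}, cycles~\cite{BBH21} and trees~\cite{MUMF06}, and for one sink on grids with uniform capacities and transit times~\cite{HNTT23}. For general undirected networks, we know of no published improvement on~\cite{BHKO15}. The analogous problem without transit times is {\sc Simultaneous Source Location}, for which Andreev et al.~\cite{AGMM04} gave a polynomial-time algorithm that exceeds the capacities by a factor $O(\log^2n\log\log n)$. Without congestion, one obtains problems of the $k$-{\sc Center} type. Our factor $3$ has the same origin as the one of Hochbaum and Shmoys~\cite{HS86} for $k$-{\sc Supplier}: a client travels to its optimal facility, back to another client, and on to an open facility. Goyal and Jaiswal~\cite{GJ21} showed that $3$ is the best parameterized ratio for many constrained variants of $k$-{\sc Supplier}, unless $FPT=W[2]$. In these metric problems any number of clients can take the same detour, whereas in a dynamic network the detour may have almost no capacity.

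{\em Some definitions.} A {\em dynamic network} ${\cal N}=(G,c,\tau,S)$ has an undirected graph $G=(V,E)$, a positive integer {\em capacity} $c(e)$ and {\em transit time} $\tau(e)$ for each edge $e$, and a set $S\subseteq V$ of {\em sources}. (Edges of capacity zero can be deleted.) An instance of $k$-{\sc Sink Location} also specifies $k\geq1$ and a supply $\sigma:V\to\mathbb{N}$ that vanishes outside $S$. We write $L$ for its binary encoding length, and $\sigma(A)=\sum_{v\in A}\sigma(v)$, and similarly for $c$ and $\tau$. As in~\cite{BHKO15}, a {\em position} is a vertex or a point of an edge at integer distance from its endpoints, and each edge acts as two opposite arcs. We treat a position as a vertex by subdividing its edge, both parts keeping the original capacity.

We use the continuous-time model with divisible flow, as in~\cite{FT98,HNTT23,Sku23}. Flow enters an arc $e$ at rate at most $c(e)$ and leaves it $\tau(e)$ time units later. A sink accepts any amount of flow, and supply located at a sink needs no time. We say that a set $X$ of positions {\em evacuates} a supply $\mu:V\to\mathbb{Q}_{\geq0}$ {\em by time} $\theta$ if all of $\mu$ can be sent to $X$ within time $\theta$. Let $\OPT(X)$ be the least time by which $X$ evacuates $\sigma$, and let $\OPT$ be the minimum of $\OPT(X)$ over $|X|\leq k$. The cases $\OPT=0$ and $\OPT=\infty$ are recognized by counting the vertices and the components with positive supply, and we exclude them. In particular, $k<n$. In discrete time, the number of time steps needed by $X$ is $\lceil\OPT(X)\rceil$~\cite{FT98}, so our upper bounds on $\OPT(X)$ carry over to that model only up to this rounding.

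{\em Our contribution.} Our main result holds for arbitrary undirected graphs, capacities, transit times and supplies. All three theorems refer to the model above.

\begin{theorem}
\label{thm:main}
Given an undirected instance of $k$-{\sc Sink Location} and $\varepsilon\in(0,1)$, one can deterministically find, in time $2^{2^{O(k^3/\varepsilon^3)}}\cdot L^{O(1)}$, a set of at most $k$ positions that evacuates $(1-\varepsilon)\sigma$ by time $3\cdot\OPT$. Within the same time bound, one can find a set $X$ of at most $k$ positions with $\OPT(X)\leq(3+\varepsilon)\cdot\OPT$.
\end{theorem}

We call an algorithm {\em FPT} if it runs in time $h(k)\cdot L^{O(1)}$ for a computable function $h$. The standard assumption $FPT\neq W[2]$ says that {\sc Hitting Set} has no such algorithm, where $k$ is the size of the solution~\cite{FG06}. Under this assumption, the constant $3$ cannot be lowered in either statement of Theorem~\ref{thm:main}:

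\begin{theorem}
\label{thm:hard}
Let $\rho<3$ be fixed. Unless $FPT=W[2]$, no FPT algorithm finds at most $k$ positions that evacuate $\sigma$, or even $\sigma/2$, by time $\rho\cdot\OPT$. This holds on undirected networks in which all capacities and all supplies of sources equal $1$, and all transit times are equal.
\end{theorem}

The first step towards Theorem~\ref{thm:main} also yields a stronger form of the FPTAS of~\cite{BHKO15}, with no loss in the evacuation time:

\begin{theorem}
\label{thm:deadline}
Given an undirected instance of $k$-{\sc Sink Location} and $\varepsilon\in(0,1)$, one can find, in time $(L/\varepsilon)^{O(k)}$, a set $X$ of at most $k$ positions that evacuates $(1-\varepsilon)\sigma$ by time $\OPT$. Every such set satisfies $\OPT(X)\leq\OPT/(1-\varepsilon)$.
\end{theorem}

The polynomial in Theorem~\ref{thm:deadline} is larger than the one in~\cite{BHKO15}, but its guarantee does not follow from any approximation ratio above $1$. For instance, take $k=1$ and one edge of capacity $1$ and transit time $2D$, with a unit supply at each end. The midpoint needs time $\OPT=D+1$. The next position needs time $D+2$, yet it receives nothing from the far end by time $\OPT$.

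\section{Approximation scheme with an exact deadline}

In this section, we reduce the exponentially many positions to polynomially many, and deduce Theorem~\ref{thm:deadline}. We first state the two known results on which the paper relies; see~\cite{Sku23} for an exposition in continuous time.

For $\theta>0$ and disjoint sets $A,B\subseteq V$, let $o_\theta(A,B)$ be the largest amount that can be sent from $A$ to $B$ within time $\theta$ when $A$ has unlimited supply. It is $0$ if $A$ or $B$ is empty. If $A\cap B\neq\emptyset$, we set $o_\theta(A,B)=\infty$. For a static flow $\varphi$, let $|\varphi|$ be its value and $\tau(\varphi)=\sum_e\tau(e)\varphi(e)$ its cost. For $\pi:V\to\mathbb{R}$, writing $a^+=\max\{a,0\}$, let
\[\capa(\pi)=\sum_{uv\in E}c(uv)\,\bigl(|\pi(u)-\pi(v)|-\tau(uv)\bigr)^+.\]

\begin{theorem}[\cite{FF58,FT98}]
\label{thm:FF}
For disjoint $A,B\subseteq V$,
\[o_\theta(A,B)=\max_\varphi\,\bigl(\theta|\varphi|-\tau(\varphi)\bigr)=\min_\pi\,\capa(\pi),\]
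where $\varphi$ ranges over the static flows from $A$ to $B$ that respect the capacities, and $\pi$ over the functions $V\to[0,\theta]$ equal to $\theta$ on $A$ and to $0$ on $B$. An integral optimal $\varphi$ can be computed in polynomial time.
\end{theorem}

\begin{theorem}[\cite{HT00,FT98}]
\label{thm:HT}
A set $X\subseteq V$ evacuates $\mu$ by time $\theta$ if and only if $\mu(A)\leq o_\theta(A,X)$ for every $A\subseteq V$. This can be tested in polynomial time.
\end{theorem}

The criterion in Theorem~\ref{thm:HT} is due to Klinz. It suffices to check it on sets of vertices with positive supply. We will use four elementary properties of $o_\theta$, of which the second is the usual submodularity of cuts.

\begin{lemma}
\label{lem:basic}
Let $A,A',B,B'\subseteq V$ and $\theta,\theta'>0$.
\begin{itemize}
\item[(a)] $o_\theta(A,B)=o_\theta(B,A)$, and $o_\theta$ is nondecreasing in each of its two sets.
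\item[(b)] $o_\theta(A\cup A',B\cap B')+o_\theta(A\cap A',B\cup B')\leq o_\theta(A,B)+o_\theta(A',B')$.
\item[(c)] $o_{t\theta}(A,B)\geq t\cdot o_\theta(A,B)$ for every $t\geq1$.
\item[(d)] There is a partition $(Z,R)$ of $V$, with empty parts allowed, such that $o_{\theta+\theta'}(A,B)\geq o_\theta(A,Z)+o_{\theta'}(R,B)$.
\end{itemize}
\end{lemma}

\begin{proof}
In each inequality we may assume that the larger side is finite, and apply Theorem~\ref{thm:FF}. For (a), replace $\pi$ by $\theta-\pi$, and note that larger sets put more constraints on $\pi$.

For (b), let $\pi$ and $\pi'$ attain the two terms on the right. Then $\max\{\pi,\pi'\}$ and $\min\{\pi,\pi'\}$ are admissible for the two terms on the left. Across an edge $uv$, their differences lie between $\pi(u)-\pi(v)$ and $\pi'(u)-\pi'(v)$, and have the same sum as these two numbers. The inequality follows from the convexity of $a\mapsto(|a|-\tau(uv))^+$.

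For (c), note that $t\theta|\varphi|-\tau(\varphi)\geq t(\theta|\varphi|-\tau(\varphi))$.

For (d), let $\pi$ attain $o_{\theta+\theta'}(A,B)$, and put $R=\{v:\pi(v)\geq\theta'\}$ and $Z=V\setminus R$. Then $\pi_1=(\pi-\theta')^+$ is admissible for $o_\theta(A,Z)$, and $\pi_2=\min\{\pi,\theta'\}$ is admissible for $o_{\theta'}(R,B)$. Across an edge $e$, the absolute differences $a_1$ and $a_2$ of $\pi_1$ and $\pi_2$ add up to that of $\pi$. Since $(a_1+a_2-\tau(e))^+\geq(a_1-\tau(e))^++(a_2-\tau(e))^+$, we get $\capa(\pi)\geq\capa(\pi_1)+\capa(\pi_2)$.
\qed
\end{proof}

The idea of sampling positions along the edges comes from~\cite{BHKO15}, where the samples are evenly spaced. To preserve the deadline, we let them accumulate geometrically near the points at which a source falls out of reach.

\begin{lemma}
\label{lem:sample}
Given rationals $\theta>0$ and $\delta\in(0,1)$, one can compute, in time polynomial in the input size and $1/\delta$, a set ${\cal P}\supseteq V$ of $(L/\delta)^{O(1)}$ positions with the following property. If $\theta\geq\OPT$, then some set of at most $k$ positions of ${\cal P}$ evacuates $(1-\delta)\sigma$ by time $\theta$.
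\end{lemma}

\begin{proof}
Let $\xi=\delta/(4mk)$ and $\Gamma=\{0\}\cup\{\lceil(1+\xi)^i\rceil: i=0,1,\ldots\}$. For every integer $a\geq0$, the set $\Gamma$ contains some $z$ with $(1-\xi)a\leq z\leq a$. Let $d_\kappa$ denote the distance, with respect to $\tau$, in the subgraph formed by the edges of capacity at least $\kappa$. For every edge $uv$, fix one endpoint $u$, and let $K_{uv}$ consist of $\tau(uv)$ and of those numbers
\[\lfloor\theta-d_{c(e)}(s,u)\rfloor,\qquad s\in S,\ e\in E,\]
that lie in $[0,\tau(uv)]$. The set ${\cal P}$ consists of $V$ and, for every edge $uv$, of the positions on $uv$ at distance $r-z$ from $u$, where $r\in K_{uv}$, $z\in\Gamma$ and $z\leq r$. An edge receives $O(nm\,\xi^{-1}\log(\tau(uv)+1))$ positions, which gives the stated size and running time.

Suppose that $\theta\geq\OPT$, and let $X$ be an optimal solution. If an edge has two or more positions of $X$ in its interior, we replace them by its endpoints, through which all their flow passes anyway. We now move the remaining interior positions into ${\cal P}$ one at a time.

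Let $x\in X$ lie in the interior of $uv$, at distance $t$ from $u$, and let $r$ be the smallest element of $K_{uv}$ with $r\geq t$. By the choice of $\Gamma$, there is a position $x'\in{\cal P}$ on $uv$ whose distance $t'$ from $u$ satisfies $0\leq t'-t\leq\xi(r-t)$. Let $X'=(X\setminus\{x\})\cup\{x'\}$. We claim that
\begin{equation}
\label{eq:move}
o_\theta(A,X')\geq(1-4m\xi)\,o_\theta(A,X)\qquad\text{for every }A\subseteq S.
\end{equation}
We may assume that $A$ is disjoint from $X'$, and hence from $X$. Take an optimal static flow for $o_\theta(A,X)$ in the network subdivided at $X$, which has at most $4m$ arcs. As transit times are positive, this flow has no cycle and uses no arc entering $A$ or leaving $X$. It therefore decomposes into at most $4m$ paths $Q$, with values $\varphi_Q>0$, each of which meets $X$ only at its end. We have $o_\theta(A,X)=\sum_Q\varphi_Q(\theta-\tau(Q))$, and $\tau(Q)\leq\theta$ for every $Q$ by optimality.

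Extend to $x'$ the paths that end with $ux$, and cut off at $x'$ those that end with $vx$. This gives a static flow to $X'$ that respects the capacities. Only the extended paths contribute less than before, each by $\varphi_Q(t'-t)$. Consider such a path $Q$, starting at $s$. Let $\kappa\geq\varphi_Q$ be its smallest capacity, and let $d=d_\kappa(s,u)$. Then $d+t\leq\tau(Q)\leq\theta$. Since $t$ is an integer, $t\leq\lfloor\theta-d\rfloor$, so the choice of $r$ gives $r\leq\theta-d$. Moreover, there is a walk from $s$ to $x$ of length $d+t$ on edges of capacity at least $\kappa$, so $o_\theta(A,X)\geq\kappa(\theta-d-t)$. Hence
\[\varphi_Q(t'-t)\leq\kappa\,\xi\,(\theta-d-t)\leq\xi\,o_\theta(A,X).\]
Summing over the extended paths proves~(\ref{eq:move}).

After at most $k$ moves all the positions are in ${\cal P}$. Since $(1-4m\xi)^k\geq1-\delta$, the lemma follows from Theorem~\ref{thm:HT}.
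\qed
\end{proof}

The next lemma is a standard binary search. It shows that we do not need to know $\OPT$.

\begin{lemma}
\label{lem:search}
Let $\alpha\geq1$. Consider a procedure that, given a rational $\theta>0$, either fails or returns at most $k$ positions that evacuate $(1-\varepsilon)\sigma$ by time $\alpha\theta$, and that never fails when $\theta\geq\OPT$. With $O(L)$ calls on numbers of $O(L)$ bits, and polynomial additional time, one can find at most $k$ positions that evacuate $(1-\varepsilon)\sigma$ by time $\alpha\cdot\OPT$.
\end{lemma}

\begin{proof}
Let $X$ be optimal. By Theorem~\ref{thm:HT} and the continuity of $o_\theta$ in $\theta$, some $A\subseteq S$ has $o_{\OPT}(A,X)=\sigma(A)>0$. Thus $\OPT=(\sigma(A)+\tau(\varphi))/|\varphi|$ for an integral static flow $\varphi$, and $\OPT$ is a fraction with denominator at most $\Lambda=2c(E)$. Placing a sink in every component with positive supply shows that $\OPT\leq\sigma(V)+\tau(E)$.

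Start with the interval $(a,b]=(0,\sigma(V)+\tau(E)]$ and bisect it, maintaining that $a<\OPT$ and that the procedure has succeeded on $b$. Stop when $b-a<1/\Lambda^2$. The interval now contains at most one fraction $q$ with denominator at most $\Lambda$, which can be found by continued fractions~\cite{GLS88}. If $q$ exists and the procedure succeeds on it, return that solution; here $q\leq\OPT$, because $\OPT>a$. Otherwise $\OPT\notin(a,b]$, so $b<\OPT$, and we return the solution found for $b$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:deadline}]
Given $\theta$, compute ${\cal P}$ by Lemma~\ref{lem:sample} with $\delta=1/\lceil1/\varepsilon\rceil$. For every set of at most $k$ positions of ${\cal P}$, test whether it evacuates $(1-\delta)\sigma$ by time $\theta$. Lemma~\ref{lem:search} with $\alpha=1$ gives the first statement. The second follows from Theorem~\ref{thm:HT} and Lemma~\ref{lem:basic}(c) with $t=1/(1-\varepsilon)$.
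\qed
\end{proof}

\section{Parameterized approximation algorithm}

In this section, we prove Theorem~\ref{thm:main}. By Lemma~\ref{lem:sample}, it is enough to consider sinks located at vertices, and the main work is the following statement.

\begin{proposition}
\label{prop:vertex}
There is an algorithm that takes an undirected dynamic network, a supply $\mu$, an integer $1\leq k\leq|V|$ and rationals $\theta>0$ and $\delta\in(0,1)$, and runs in time $2^{2^{O(k^3/\delta^3)}}$ times a polynomial in the input size. It either fails or returns at most $k$ vertices that evacuate $(1-\delta)\mu$ by time $3\theta$. It does not fail if some set $X^*$ of $k$ vertices evacuates $\mu$ by time $\theta$.
\end{proposition}

We fix such an input. The set $X^*$ is used only to prove that the algorithm succeeds; the constructions and their running times do not depend on it. We write
\[o=o_\theta,\qquad \ell=o_{2\theta},\qquad \gamma=\delta/k,\qquad \eta=\gamma^3/6,\]
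and identify a vertex with the set containing only that vertex. The {\em deficiency} of $Z\subseteq V$ is
\[\dfc(Z)=\max_{A\subseteq V}\,\bigl((1-\delta)\mu(A)-o(A,Z)\bigr).\]
It is nonnegative, as we may take $A=\emptyset$, and it is zero when $X^*\subseteq Z$. Our goal is a set $X$ such that
\begin{equation}
\label{eq:goal}
\dfc(Z)\leq\ell(R,X)\qquad\text{for every partition $(Z,R)$ of $V$.}
\end{equation}
Indeed, for each $A\subseteq V$, Lemma~\ref{lem:basic}(d) then gives a partition with
\[o_{3\theta}(A,X)\geq o(A,Z)+\ell(R,X)\geq o(A,Z)+\dfc(Z)\geq(1-\delta)\mu(A),\]
so that $X$ evacuates $(1-\delta)\mu$ by time $3\theta$.

The idea is that a sink can serve supply in two ways: directly, within time $\theta$, or by collecting it from other vertices during the remaining time $2\theta$. We construct a bounded family of submodular test functions that add up these two contributions. In each test, $X^*$ achieves about twice what is needed. It is therefore enough to do half as well as $X^*$, and a greedy choice with bounded branching does so for all tests at once. The tests have an additive error, which is too large for sources of small supply. For this reason we create new tests, at the scale of the supply that is still unserved, each time a sink is chosen.

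A {\em polymatroid function} is a nondecreasing submodular function $f:2^V\to\mathbb{R}$ with $f(\emptyset)=0$. Its marginal value $f(Q\mid P)=f(P\cup Q)-f(P)$ is nonincreasing in $P$ and subadditive in $Q$. By Lemma~\ref{lem:basic}(a,b), for fixed $P$ the function $\ell(P,\cdot)=\ell(\cdot,P)$ is nondecreasing and submodular, with values in $[0,\infty]$. Hence it is subadditive, and $\min\{\ell(P,\cdot),M\}$ is a polymatroid function for every real $M\geq0$.

For a supply $\nu$, define
\[f_\nu(Z)=\min_{A\subseteq V}\,\bigl(\nu(V\setminus A)+o(A,Z)\bigr).\]
One should think of $f_\nu(Z)$ as the amount of $\nu$ that can reach $Z$ by time $\theta$. The next lemma says that if two sets compete for the same flow, then that much flow can be sent from one to the other in time $2\theta$. This is where it matters that the network is undirected.

\begin{lemma}
\label{lem:link}
The function $f=f_\nu$ is a polymatroid function, is at most $\nu(V)$, and can be evaluated in polynomial time. For all $P,Q\subseteq V$,
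\[\ell(P,Q)\geq f(Q)-f(Q\mid P).\]
\end{lemma}

\begin{proof}
Taking $A=V$ gives $f(\emptyset)=0$, and taking $A=\emptyset$ gives $f\leq\nu(V)$. Monotonicity follows from Lemma~\ref{lem:basic}(a). If $A$ and $A'$ attain $f(Z)$ and $f(Z')$, then using $A\cup A'$ for $Z\cap Z'$ and $A\cap A'$ for $Z\cup Z'$ proves submodularity, by Lemma~\ref{lem:basic}(b). Evaluating $f(Z)$ means minimizing a submodular function over the subsets of $V\setminus Z$, which takes polynomial time~\cite{GLS88}.

For the inequality, we may assume that $\ell(P,Q)$ is finite. By Lemma~\ref{lem:basic}(a,d), there is a partition $(U,W)$ of $V$ with $\ell(P,Q)\geq o(U,P)+o(W,Q)$. Let $A$ attain $f(P\cup Q)$. Since $(A\cap U)\cup W=A\cup W$, two applications of Lemma~\ref{lem:basic}(b) give
\begin{align*}
o(A\cup U,P)+o(A\cap U,P\cup Q)&\leq o(A,P\cup Q)+o(U,P),\\
o(A\cup W,Q)&\leq o(A\cap U,P\cup Q)+o(W,Q).
\end{align*}
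All these terms are finite, and adding the two lines yields
\[o(A\cup U,P)+o(A\cup W,Q)\leq o(A,P\cup Q)+\ell(P,Q).\]
The complements of $A\cup U$ and $A\cup W$ partition $V\setminus A$. Adding $\nu(V\setminus A)$ to both sides therefore gives $f(P)+f(Q)\leq f(P\cup Q)+\ell(P,Q)$.
\qed
\end{proof}

The algorithm will maintain a set $H$ of vertices that are well connected to the sinks chosen so far. We isolate the supply that $H$ serves poorly as follows. By submodular minimization, find a set $B\subseteq V\setminus H$ that attains the maximum in $\dfc(H)$. Let $M=\mu(B)$ and $f=f_\nu$, where $\nu$ equals $\mu$ on $B$ and $0$ elsewhere. We call $(f,M)$ the {\em pair of $H$}. Note that $0\leq f\leq M$.

\begin{lemma}
\label{lem:local}
The pair $(f,M)$ of $H$ satisfies:
\begin{itemize}
\item[(a)] $f(X^*)=M$;
\item[(b)] if $M>0$, then some $v\in X^*\setminus H$ has $f(v)\geq\gamma M$;
\item[(c)] $\dfc(Z)\leq(1-\delta)(M-f(Z))$ for every $Z\supseteq H$.
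\end{itemize}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:HT}, every $A$ has $\mu(B\setminus A)+o(A,X^*)\geq\mu(B\setminus A)+\mu(A)\geq M$. This proves (a).

Since $\dfc(H)\geq0$, we have $f(H)\leq o(B,H)\leq(1-\delta)M$. Hence $\delta M\leq f(X^*\mid H)\leq\sum_{v\in X^*\setminus H}f(v)$, which proves (b).

For (c), let $A\subseteq V\setminus Z$ attain $\dfc(Z)$. The choice of $B$, followed by Lemma~\ref{lem:basic}(b) applied to $(A,Z)$ and $(B,H)$, gives
\[(1-\delta)\mu(A\setminus B)\leq o(A\cup B,H)-o(B,H)\leq o(A,Z)-o(A\cap B,Z).\]
Consequently,
\begin{align*}
\dfc(Z)&\leq(1-\delta)\mu(A\cap B)-o(A\cap B,Z)\\
&\leq(1-\delta)\bigl(\mu(A\cap B)-o(A\cap B,Z)\bigr)\leq(1-\delta)(M-f(Z)),
\end{align*}
where the last step uses the set $A\cap B$ in the definition of $f(Z)$.
\qed
\end{proof}

We now build the tests. Each partition of $V$ is represented by a bounded number of adaptively chosen vertices, in the spirit of the fingerprints of Kleitman and Winston~\cite{KW82}.

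\begin{lemma}
\label{lem:tests}
Let $(f,M)$ be the pair of $H$, with $M>0$. In time $2^{2/\eta}$ times a polynomial, one can construct a family ${\cal G}$ of at most $2^{2/\eta}$ polymatroid functions, each at most $2M$ and computable in polynomial time, with the following property. For every partition $(Z,R)$ of $V$ with $H\subseteq Z$, there are $g\in{\cal G}$ and a number $\Delta$ such that
\begin{itemize}
\item[(a)] $g(X^*\setminus H)\geq2\Delta-k\eta M$;
\item[(b)] $M-f(Z)\leq\Delta-g(X)+\ell(R,X)$ for every $X\subseteq Z$.
\end{itemize}
\end{lemma}

\begin{proof}
We grow a binary tree whose nodes are pairs $(Z_0,R_0)$ of vertex sets, with root $(H,\emptyset)$. If some vertex $v$ satisfies both $f(v\mid Z_0)>\eta M$ and $f(v\mid R_0)>\eta M$, we choose one such $v$ and give the node the children $(Z_0\cup\{v\},R_0)$ and $(Z_0,R_0\cup\{v\})$. Otherwise the node is a leaf. The sum $f(Z_0)+f(R_0)$ is at most $2M$ and grows by more than $\eta M$ at every level, so there are at most $2^{2/\eta}$ leaves. For each leaf, ${\cal G}$ contains the function
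\[g(X)=f(X\mid Z_0)+\min\{\ell(R_0,X),M\}.\]
It is a sum of two polymatroid functions that are at most $M$.

Let $(Z,R)$ be a partition with $H\subseteq Z$. Descend from the root, always adding the chosen vertex to the side on which it lies in $(Z,R)$. We reach a leaf with $H\subseteq Z_0\subseteq Z$ and $R_0\subseteq R$. Let $g$ be its function, and let $\Delta=M-f(Z_0)$. For $X\subseteq Z$, monotonicity gives $g(X)\leq f(Z)-f(Z_0)+\ell(R,X)$, which is (b).

For (a), let $J=X^*\setminus H$. Since $X^*\subseteq J\cup Z_0$, Lemma~\ref{lem:local}(a) gives $f(J\mid Z_0)=\Delta$. It remains to show that the second term of $g(J)$ is at least $\Delta-k\eta M$. Let $J'=\{v\in J: f(v\mid R_0)\leq\eta M\}$. As we are at a leaf, every $v\in J\setminus J'$ has $f(v\mid Z_0)\leq\eta M$, and so
\[\Delta=f(J\mid Z_0)\leq f(J')+|J\setminus J'|\,\eta M.\]
By Lemma~\ref{lem:link},
\[\ell(R_0,J)\geq\ell(R_0,J')\geq f(J')-f(J'\mid R_0)\geq f(J')-|J'|\,\eta M\geq\Delta-k\eta M.\]
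Since also $M\geq\Delta$, this proves (a).
\qed
\end{proof}

The last ingredient lets us guess, inside any given class of vertices, one that is well connected to an unknown optimal sink of that class.

\begin{lemma}
\label{lem:rep}
Let $(f,M)$ be the pair of $H$, and let $\emptyset\neq C\subseteq V$. In polynomial time, one can find a nonempty set $Y\subseteq C$ with $|Y|\leq3/\gamma$ such that, for every $v\in C$ with $f(v)\geq\gamma M$, some $y\in Y$ has $\ell(v,y)\geq\gamma^2M/6$.
\end{lemma}

\begin{proof}
Start with any one vertex of $C$, and keep adding vertices $v\in C$ with $f(v\mid Y)>\gamma M/2$ as long as there are any. Since $f\leq M$, we end with $|Y|\leq1+2/\gamma\leq3/\gamma$. If $v\in C$ and $f(v)\geq\gamma M$, then subadditivity and Lemma~\ref{lem:link} give
\[\sum_{y\in Y}\ell(v,y)\geq\ell(Y,v)\geq f(v)-f(v\mid Y)\geq\gamma M/2.\]
Hence one of the terms is at least $\gamma^2M/6$.
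\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:vertex}]
The algorithm is a search tree of depth $k$. It starts with $X_0=H_1=\emptyset$, and performs the following round for $j=1,\ldots,k$.
\begin{enumerate}
\item Compute the pair $(f_j,M_j)$ of $H_j$, and let $b_j=\gamma^2M_j/6$. If $M_j>0$, let ${\cal G}_j$ be the family of Lemma~\ref{lem:tests}. Otherwise, let ${\cal G}_j=\emptyset$.
\item Define the {\em type} of a vertex $v$ in this round as the list of the integers
\[\left\lfloor\frac{g(v\mid X_{j-1})}{\eta M_i}\right\rfloor,\qquad 1\leq i\leq j,\quad g\in{\cal G}_i.\]
Partition $V$ into classes according to type. Apply Lemma~\ref{lem:rep} with $(f_j,M_j)$ to every class, and let $Y_j$ be the union of the resulting sets.
\item Branch over all $x_j\in Y_j$, setting
\[X_j=X_{j-1}\cup\{x_j\},\qquad H_{j+1}=H_j\cup\{v\in V:\ell(v,x_j)\geq b_j\}.\]
\end{enumerate}
At each leaf, the algorithm tests whether $X_k$ evacuates $(1-\delta)\mu$ by time $3\theta$. It returns a set that passes this test, and fails if there is none.

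{\em Running time.} A type has at most $k2^{2/\eta}$ entries, each an integer between $0$ and $2/\eta$. The number of leaves is thus at most
\[\Bigl(\frac3\gamma\,\bigl(2/\eta+1\bigr)^{k2^{2/\eta}}\Bigr)^k=2^{2^{O(k^3/\delta^3)}},\]
because $1/\eta=6k^3/\delta^3$. Each node takes time $2^{O(1/\eta)}$ times a polynomial.

{\em A good branch.} Suppose that $X^*$ exists. We construct a branch and an ordering $x_1^*,\ldots,x_k^*$ of $X^*$ such that, for every $j$,
\begin{equation}
\label{eq:branch}
\text{$x_j$ and $x_j^*$ have the same type in round $j$, and $x_j^*\in H_{j+1}$.}
\end{equation}
Assume that this has been done for the rounds before $j$, so that $x_1^*,\ldots,x_{j-1}^*\in H_j$. If $M_j>0$, Lemma~\ref{lem:local}(b) gives a vertex $x_j^*\in X^*\setminus H_j$ with $f_j(x_j^*)\geq\gamma M_j$. It has not been used before, since it lies outside $H_j$. If $M_j=0$, any unused vertex $x_j^*$ of $X^*$ satisfies this inequality. In both cases Lemma~\ref{lem:rep}, applied to the class of $x_j^*$, gives $x_j\in Y_j$ of the same type with $\ell(x_j^*,x_j)\geq b_j$. This establishes~(\ref{eq:branch}).

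{\em Correctness.} We show that the set $X=X_k$ of this branch satisfies~(\ref{eq:goal}). Fix a partition $(Z,R)$ of $V$, and let $\lambda=\ell(R,X)$. We may assume that $\lambda$ is finite, and thus that $X\subseteq Z$. Let $j$ be the smallest index with $b_j\leq\lambda$, or $j=k+1$ if there is none. For $i<j$, every $v\in R$ has $\ell(v,x_i)\leq\lambda<b_i$. Hence no vertex of $R$ belongs to $H_j$, that is,
\[H_j\subseteq Z.\]
If $j=k+1$, then $X^*\subseteq Z$ by~(\ref{eq:branch}), and $\dfc(Z)=0$. If $j\leq k$ and $M_j=0$, then $\dfc(Z)=0$ by Lemma~\ref{lem:local}(c). So assume that $j\leq k$ and $M_j>0$, and take $g\in{\cal G}_j$ and $\Delta$ from Lemma~\ref{lem:tests}.

The function $g$ enters the types of all rounds $i\geq j$. By~(\ref{eq:branch}), we therefore have $g(x_i^*\mid X_{i-1})\leq g(x_i\mid X_{i-1})+\eta M_j$ for these $i$. Moreover, $X^*\setminus H_j\subseteq\{x_j^*,\ldots,x_k^*\}$. The analysis of the locally greedy algorithm by Fisher, Nemhauser and Wolsey~\cite{FNW78} now applies:
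\begin{align*}
g(X^*\setminus H_j)&\leq g(X)+\sum_{i=j}^k g(x_i^*\mid X)\leq g(X)+\sum_{i=j}^k g(x_i^*\mid X_{i-1})\\
&\leq g(X)+\sum_{i=j}^k g(x_i\mid X_{i-1})+k\eta M_j\leq2g(X)+k\eta M_j.
\end{align*}
Together with Lemma~\ref{lem:tests}(a), this gives
\[\Delta-g(X)\leq k\eta M_j=\delta b_j\leq\delta\lambda.\]
By Lemma~\ref{lem:tests}(b), it follows that $M_j-f_j(Z)\leq(1+\delta)\lambda$. Finally, Lemma~\ref{lem:local}(c) yields
\[\dfc(Z)\leq(1-\delta)(1+\delta)\lambda\leq\lambda.\]
This proves~(\ref{eq:goal}), so $X$ passes the test at its leaf.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\delta=1/\lceil2/\varepsilon\rceil$, so that $(1-\delta)^2\geq1-\varepsilon$. Given $\theta$, compute ${\cal P}$ by Lemma~\ref{lem:sample} and subdivide the network at these positions. The new network has size $(L/\delta)^{O(1)}$. Run on it the algorithm of Proposition~\ref{prop:vertex} with $\mu=(1-\delta)\sigma$. Any set returned evacuates $(1-\varepsilon)\sigma$ by time $3\theta$. If $\theta\geq\OPT$, then Lemma~\ref{lem:sample} provides $X^*$, after padding to exactly $k$ vertices, so the algorithm does not fail. Lemma~\ref{lem:search} with $\alpha=3$ proves the first statement.

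For the second, apply the first with $\varepsilon/4$ in place of $\varepsilon$. By Theorem~\ref{thm:HT} and Lemma~\ref{lem:basic}(c), the resulting set $X$ satisfies $\OPT(X)\leq3\cdot\OPT/(1-\varepsilon/4)\leq(3+\varepsilon)\cdot\OPT$.
\qed
\end{proof}

\section{Hardness of approximation parameterized by $k$}

In this section, we prove Theorem~\ref{thm:hard}. An instance of {\sc Hitting Set} is a family ${\cal F}$ of nonempty subsets of a set $U$, and the question is whether at most $k$ elements of $U$ meet every member of ${\cal F}$. We start from the incidence graph, as in~\cite{BHKO15} and in the classical lower bound for $k$-{\sc Supplier}~\cite{HS86}. The latter reaches the factor $3$ because facilities may be opened only in $U$. Our sinks may be placed anywhere, so we use congestion to make the other positions nearly useless.

\begin{proof}[of Theorem~\ref{thm:hard}]
Fix a positive integer $D$ with $\rho(D+1)\leq3D$. Given $(U,{\cal F},k)$ with ${\cal F}\neq\emptyset$, let $p=3D(|U|+2)+1$ and $q=2kp+1$. The vertices of $G$ are the elements of $U$ and, for each $F\in{\cal F}$, a set $S_F$ of $q$ sources with unit supply. Every vertex of $S_F$ is joined to every element of $F$ by an edge of capacity $1$ and transit time $D$. The construction takes polynomial time and does not change $k$. If more than $k$ components contain sources, there is no hitting set of size $k$, so we may assume that $\OPT$ is finite.

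If there is a hitting set of size at most $k$, place the sinks on it. Every source is adjacent to a sink and can use an edge of its own, so $\OPT\leq D+1$.

Conversely, let $X$ be a set of at most $k$ positions that evacuates $\sigma/2$ by time $3D$. We claim that $X\cap U$ is a hitting set. Suppose that it misses $F$. Since $G$ is bipartite, $S_F$ is at distance at least $3D$ from $X\cap U$, so the amount sent from $S_F$ to $X\cap U$ by time $3D$ is zero. Each position of $X\setminus U$ has at most $|U|+2$ incoming arcs and at most one unit of its own supply, so it collects at most $p$ units by time $3D$. Thus at most $kp<q/2$ units of $S_F$ are evacuated, a contradiction.

It follows that an algorithm as in the theorem returns a set $X$ for which $X\cap U$ is a hitting set if and only if a hitting set of size at most $k$ exists. This would be an FPT algorithm for the $W[2]$-complete problem {\sc Hitting Set}.
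\qed
\end{proof}

\section{Conclusion}

We have shown that, on undirected networks in continuous time, $k$-{\sc Sink Location} has an FPT $(3+\varepsilon)$-approximation for every fixed $\varepsilon>0$, and that the constant $3$ is optimal unless $FPT=W[2]$. For fixed $k$, the error of the FPTAS can moreover be moved entirely from the deadline to the supplies. Two questions remain. The first is whether the doubly exponential dependence on $k$ in Theorem~\ref{thm:main} can be made singly exponential. The second is whether the ratio $3+\varepsilon$ can be reached in polynomial time, which our lower bound does not exclude.

\end{document}
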